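\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Three's a Crowd:\\ A Harmonic Law for Coupon Collecting with Greedy Fair Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sticker collectors usually trade one for one: a duplicate is handed over only in return for a missing sticker. We analyze the coupon collector problem under this constraint. Each of $m$ collectors draws from $n$ coupons until her album is full. She meets a random friend on average $\rho$ times per $n$ draws, where $\rho>0$ is any constant, and at each meeting the two make as many fair swaps as they can.

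For every fixed $m\ge3$, with the swapped coupons chosen uniformly among those available, we prove that the $i$-th last collector to finish needs
$\frac ni\left(\ln n+(i-1)\ln\ln n\right)+O(n)$
draws, in probability. This is the classical cost per head of a fully cooperative group of size $i$. To first order, the group therefore pays $1+\frac12+\dots+\frac1m$ times the optimum, and its last member pays as much as she would alone. The last member needs at least $(1-o(1))n\ln n$ draws however the swapped coupons are chosen, both for fixed $m\ge3$ and for all $m\ge\ln^{11}n$. In contrast, two collectors both finish after $(\frac12+o(1))n\ln n$ draws.

Fairness alone does not force this loss. For $3\le m\le n^{1/20}$, with high probability, centrally planned fair swaps fill every album using at most $\sqrt n$ draws in total beyond the moment at which $m$ copies of each coupon exist.
\end{abstract}

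\section{Introduction}
A collector who draws uniformly at random from $n$ types of coupon needs about $n\ln n$ draws to own them all. Long before the end she holds a large pile of duplicates, and the obvious remedy is to trade them. If $m$ collectors pool everything they draw, they need only $m$ copies of each coupon between them. For fixed $m$, Newman and Shepp \cite{NS60} and Erd\H{o}s and R\'enyi \cite{ER61} showed that this takes
\begin{equation}\label{eq:NS}
\frac nm\bigl(\ln n+(m-1)\ln\ln n\bigr)+O(n)
\end{equation}
draws per head; for growing $m$, see \cite{CM26} and the references there. Alistarh and Davies \cite{AD21} replaced the common pool by meetings of random pairs. They proved that $O(n+\frac{n\log n}{m})$ draws per collector and $O(m\log mn)$ meetings suffice. They also asked for a finer analysis of collecting with friends, including the case in which the draws barely suffice.

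Their protocol runs on gifts: a collector hands a duplicate to any partner who lacks it. The football sticker albums which motivate the problem are usually filled under a different custom. A swap is one sticker for one sticker, and each party must receive something she is missing. We call this a \emph{fair swap}. Sticker trading has been studied by simulation and by approximate formulas \cite{HH06,SV,D19}. Braband, Braband and Braband \cite{BBB17} list one-for-one trading among the standard assumptions of this literature, and point out that its cost is commonly estimated by the pooling formula \eqref{eq:NS}. Their own formula assumes that a collector always has enough to offer. Rovatti, Passerini and Mazzini \cite{RPM09} give Markov chain formulas for a cooperative multiplayer game. We know of no earlier asymptotic analysis in which the one-for-one constraint is enforced.

We give such an analysis, and find that \eqref{eq:NS} is wrong even to first order if collectors take every fair swap on offer. We call such collectors \emph{greedy}. In the first three results below, each collector has an arbitrary constant number of meetings per $n$ draws, on average.

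\begin{itemize}
\item Two greedy collectors both finish after $(\frac12+o(1))n\ln n$ draws, which is optimal to first order (Theorem \ref{thm:two}).
\item In a greedy group of any fixed size $m\ge3$, the last collector needs $n\ln n+O(n)$ draws, just as she would alone (Theorem \ref{thm:last}). If $m\ge\ln^{11}n$, she still needs at least $(1-o(1))n\ln n$ (Theorem \ref{thm:large}). Neither result depends on which of the available coupons are swapped.
\item Our main result (Theorem \ref{thm:main}) determines all the finishing times for fixed $m\ge3$, when the swapped coupons are chosen uniformly. The $i$-th last collector pays exactly \eqref{eq:NS} with $m$ replaced by $i$.
\item For $3\le m\le n^{1/20}$, a coordinator who sees all holdings can fill every album by fair swaps, almost as soon as enough copies exist (Theorem \ref{thm:plan}).
\end{itemize}

The mechanism is as follows. A fair swap lowers both parties' numbers of missing coupons by one, so it preserves their difference and increases their ratio. Greedy meetings therefore amplify any imbalance, and with three or more collectors the random order of the meetings creates one. Once a collector lacks far more than her partner does, the partner can obtain everything useful from her while filling only a negligible fraction of her gaps. The group sorts itself into a line, in which each collector is helped only by those behind her. A line of collectors also appears in the ``siblings'' problem \cite{AOR03}, but there it is imposed by the rules. Here it arises from a symmetric process.

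\subsection{The Formal Problem Setting}
We interleave drawing and meeting in continuous time, using the standard Poisson embedding \cite{H86}. There is a set $M$ of $m$ collectors, who start with nothing, and a constant $\rho>0$. The following Poisson processes are all independent.

\begin{enumerate}
\item Each collector draws each of the $n$ coupons at rate $1$. One unit of time thus corresponds to about $n$ draws per collector.
\item Each pair of collectors meets at rate $\lambda=\rho/(m-1)$. We call the list of meetings the \emph{schedule}.
\end{enumerate}

A collector's first copy of a coupon goes into her album and stays there. Further copies are \emph{duplicates}. A coupon which $v$ lacks is a \emph{hole} of $v$, and $h_v(t)$ is her number of holes at time $t$. She \emph{finishes} when $h_v$ reaches $0$. After that she can take part in no fair swap, so it makes no difference whether she keeps drawing, and we count only her draws up to that time.

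Let $A_{u\to v}$ be the set of holes of $v$ of which $u$ holds a duplicate, and let $a_{u\to v}=|A_{u\to v}|$. A fair swap passes one coupon of $A_{u\to v}$ to $v$ and one coupon of $A_{v\to u}$ to $u$. Under a \emph{greedy rule}, $u$ and $v$ make $\min\{a_{u\to v},a_{v\to u}\}$ fair swaps whenever they meet, which is as many as possible. The choice of coupons from the larger set may depend on the whole history and on fresh randomness. The \emph{uniform greedy rule} chooses a uniformly random subset of the required size.

We write $T_1\ge T_2\ge\dots\ge T_m$ for the finishing times in decreasing order.

\subsection{Preliminaries}
All limits are as $n\to\infty$, and ``with high probability'' (w.h.p.) means with probability $1-o(1)$. We write $X=O_P(1)$ if for every $\eps>0$ there is a constant $x$ such that $\Prob{|X|>x}\le\eps+o(1)$. Constants may depend on $\rho$, and on $m$ when $m$ is fixed. By Kolmogorov's inequality, w.h.p.\ a given collector has made $nt+o(n)$ draws by time $t$, for all $t\le2\ln n$. We therefore state results in terms of time.

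We use the bound $\Prob{\Poi(\mu)\le j}\le(1+\mu)^je^{-\mu}$, and put
\[q(t):=\Prob{\Poi(t)<m}\le(1+t)^me^{-t}.\]

Swaps never create holes or duplicates. We say that $u$ \emph{serves} $v$ at a meeting if $a_{u\to v}\le a_{v\to u}$, so that $v$ receives all of $A_{u\to v}$. Under a greedy rule, at least one party to every meeting is served.

\begin{lemma}\label{lem:supply}
If $v$ still lacks $\alpha$ after being served by $u$, then $u$ has so far drawn $\alpha$ fewer than $m$ times.
\end{lemma}
\begin{proof}
Collector $u$ holds at most one copy, and she has given at most one to each of the $m-2$ collectors other than $u$ and $v$.
\end{proof}

Drawing alone makes $h_v$ decay like $e^{-t}$, so we define $g_v(t):=e^th_v(t)/n$. We give a swap at time $r$ the \emph{weight} $e^r/n$, and let $X_v(t)$ be the total weight of the swaps of $v$ up to time $t$.

\begin{lemma}\label{lem:mart}
We have $g_v(t)=1-X_v(t)+Z_v(t)$, where the $Z_v$ are orthogonal martingales with
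\[\Exp{Z_v(t)^2}=\frac1{n^2}\int_0^te^{2r}\,\Exp{h_v(r)}\,dr\le\frac{e^t}{n}.\]
The same holds conditionally on the schedule.
\end{lemma}
\begin{proof}
The draws of $v$ lower $g_v$ by $e^r/n$ at rate $h_v(r)$, which exactly compensates the growth of the factor $e^r$. This gives the martingale and its variance. No two of the martingales jump together, and $\Exp{h_v(r)}\le ne^{-r}$.
\end{proof}

In particular, for fixed $m$ and on a bounded time interval, w.h.p.\ all the $Z_v$ are uniformly $o(1)$.

Two consequences of Chebyshev's inequality will be used for fixed $m$ and constant $s$. First, suppose that a set $Q$ of coupons is determined by time $s$, and that a property of a coupon's draws after time $s$ has probability $p$. Then w.h.p.\ the number of coupons in $Q$ with that property is $p|Q|\pm n^{2/3}$, uniformly over the history. We refer to this as \emph{counting}. Second, w.h.p.\ at least $\frac12ne^{-ms}$ coupons have been drawn by nobody up to time $s$. In that case we call the history up to $s$ \emph{typical}.

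\section{What Happens With One Friend?}
Two collectors always make the same number of swaps. Their numbers of holes can then differ only through the luck of the draw, and this is too weak to do much harm.

\begin{theorem}\label{thm:two}
Let $m=2$. Under any greedy rule, w.h.p.\ both collectors finish at time $\frac12\ln n+O(\ln\ln n)$.
\end{theorem}
\begin{proof}
Let $t^*=\frac12\ln n$. At time $t^*-\ln\ln n$, the number of coupons drawn by neither collector is binomial with mean $\ln^2n$. This gives the lower bound.

Let $A=\frac2\rho\ln\ln n$. For $r\le t^*$, let $\sigma(r)$ be the time of the last meeting up to $r$, or $0$ if there is none. With probability at least $1-(1+\rho t^*)e^{-\rho A}=1-o(1)$, we have $\sigma(r)\ge r-A$ for all $r\le t^*$. Condition on such a schedule.

Put $H=h_1+h_2$. By Lemma \ref{lem:mart}, $D(t)=e^t(h_1(t)-h_2(t))$ is a martingale, and
\[V:=\Exp{D(t^*)^2}=\int_0^{t^*}e^{2r}\,\Exp{H(r)}\,dr.\]
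After a meeting at time $\sigma$, every hole of a served collector is a coupon which has been drawn at most once in total. The expected number of such coupons is $n(1+2\sigma)e^{-2\sigma}$, which also bounds $\min\{h_1,h_2\}$ when $\sigma=0$. Since $H=|h_1-h_2|+2\min\{h_1,h_2\}$ never increases,
\[\Exp{H(r)}\le e^{A-r}\sqrt V+2n(1+2t^*)e^{2A-2r}\qquad(r\le t^*).\]
Integrating gives $V\le e^A\sqrt{nV}+O(e^{2A}n\ln^2n)$, so $\sqrt V=O(e^A\sqrt n\ln n)$. Hence $\Exp{H(t^*)}=O(e^{2A}\ln n)$. After a further time $2A+2\ln\ln n$, drawing alone has reduced the expected number of holes to $o(1)$.
\end{proof}

\section{What Happens to the Last Collector in a Larger Group?}
Define
\[G_v(t):=g_v(t)-\sum_{w\ne v}g_w(t).\]
A fair swap involving $v$ leaves $G_v$ unchanged, and any other fair swap increases it. So, if $v$ ever holds a clear majority of all the holes, no fair trading can rescue her. We show that greedy trading leads to such a state. The meetings used in the proof act like the differencing steps of Karmarkar and Karp \cite{KK82}, replacing two numbers by roughly their difference and zero.

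\begin{lemma}\label{lem:majority}
Fix $m\ge3$ and $\eps>0$. There are constants $s,\kappa>0$ such that, under any greedy rule, with probability at least $1-\eps-o(1)$ some collector $v$ has $G_v(s)\ge\kappa$.
\end{lemma}
\begin{proof}
Choose a constant $L$ such that $\eta:=e\,q(L)\le\frac1{10m}$. All times in this proof are bounded, so we may assume that every $Z_v$ is $o(1)$ throughout.

A \emph{round} is an interval $(r,r+L+1]$ with no meeting in $(r,r+L]$. Suppose that $u$ serves $v$ during a round. By Lemma \ref{lem:supply}, each remaining hole of $v$ was a hole at time $r$, and during $(r,r+L]$ it was not drawn by $v$ and was drawn fewer than $m$ times by $u$. By counting, there are $e^{-L}q(L)h_v(r)+o(n)$ such coupons. From that meeting on, therefore,
\begin{equation}\label{eq:served}
g_v\le\eta\,g_v(r)+o(1).
\end{equation}

Divide time into \emph{attempts} of length $2L+2$. At the start of an attempt, number the collectors so that $g_1\ge g_2\ge\dots\ge g_m$. The attempt \emph{succeeds} if it consists of two rounds with exactly the following meetings. In the first round, each pair within $\{3,\dots,m\}$ meets once. In the second, collector $2$ meets each of $3,\dots,m$ once. Given the past, this has a constant probability $p>0$. Choose $J$ with $(1-p)^J\le\eps$, and let $s=J(2L+2)$.

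Consider a successful attempt among the first $J$. We omit $o(1)$ terms. The first round leaves $g_1$ and $g_2$ unchanged, and all but at most one of the collectors $3,\dots,m$ are served in it. Let $R$ be the value of $\sum_{j\ge3}g_j$ after this round. By \eqref{eq:served}, $R\le(1+m\eta)g_2$.

Let $x$ be the total weight of the swaps in the second round. If collector $2$ is served in that round, then $x\ge(1-\eta)g_2\ge\frac34R$. Otherwise all of $3,\dots,m$ are served, and $x\ge(1-\eta)R\ge\frac34R$. In both cases the attempt ends with
\[G_1=g_1-g_2-R+2x\ge R/2,\]
where $g_1$ and $g_2$ are the values at its start. If the history up to $s$ is typical, then $R\ge\frac12e^{-ms}$. Later swaps do not decrease $G_1$, so we may take $\kappa=\frac18e^{-ms}$.
\end{proof}

\begin{theorem}\label{thm:last}
For fixed $m\ge3$ and any greedy rule, $T_1=\ln n+O_P(1)$.
\end{theorem}
\begin{proof}
A union bound gives $\Prob{T_1>\ln n+x}\le me^{-x}$. For the lower bound, take $s$, $\kappa$ and $v$ from Lemma \ref{lem:majority}. By Lemma \ref{lem:mart} and Doob's inequality, with probability at least $1-16m^3e^{-x}/\kappa^2$ we have $|Z_w(t)|\le\frac{\kappa}{4m}$ for all $w$ and all $t\le\ln n-x$. Since swaps do not decrease $G_v$, it follows that
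\begin{equation}\label{eq:doomed}
g_v(t)\ge G_v(t)\ge\kappa/2\qquad\text{for all }s\le t\le\ln n-x.
\end{equation}
So $v$ is unfinished at time $\ln n-x$. For a large constant $x$, this has probability at least $1-2\eps-o(1)$.
\end{proof}

Theorems \ref{thm:two} and \ref{thm:last} show that adding a third collector doubles the time until everyone is done. They also show that a group of fixed even size $m\ge4$ would finish twice as fast by splitting into pairs.

One might hope that a large group behaves better, since it always contains other needy collectors. The next theorem shows that it does not, because the needy collectors soon become too rare to find one another.

\begin{theorem}\label{thm:large}
Let $m\ge\ln^{11}n$. Under any greedy rule, w.h.p.\ at least $m/\ln^8n$ collectors are unfinished at time $K=\lfloor\ln n-7\ln\ln n\rfloor$.
\end{theorem}
\begin{proof}
Fix $\eps>0$, and let $k_0$ be a large constant, depending on $\eps$ and $\rho$. For an integer $k\in[k_0,K]$, let $U_k$ be the set of collectors who are not served at any meeting in $(k/2,k]$. Call $k$ \emph{regular} if
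\[|U_k|\le x_k:=\left\lceil\frac5{\lambda k}\right\rceil\qquad\text{and}\qquad\sum_{u\notin U_k}h_u(k)\le mne^{-1.2k}.\]

We check the first condition by comparison with Kingman's coalescent \cite{K82}. While $j$ collectors have not been served since time $k/2$, two of them meet at rate $\lambda\binom j2$, and each such meeting lowers $j$. The time needed to reach $j\le x_k$ is therefore dominated by a sum of independent exponential variables with rates $\lambda\binom j2$, $j>x_k$. This sum has mean at most $2/(\lambda x_k)\le0.4k$ and variance at most $4/(\lambda^2x_k^3)$. It exceeds $k/2$ with probability at most $16/x_k=O(k/m)$.

For the second condition, suppose that $v$ lacks $\alpha$ at time $k$, although $u$ served her during $(k/2,k]$. Then $v$ has not drawn $\alpha$ in $[0,k]$. Moreover, either $u$ drew $\alpha$ at most once in $(k/4,k/2]$, or $u$ gave it during $(k/4,k]$ to a third collector, who cannot have drawn it in $[0,k/4]$. A union bound over the partners of $v$, and over their partners, bounds the probability of all this by
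\[e^{-k}\left(\rho k\left(1+\tfrac k4\right)e^{-k/4}+(\rho k)^2e^{-k/4}\right).\]
By Markov's inequality, the second condition fails with probability $O(k^2e^{-k/20})$. Hence all $k\in[k_0,K]$ are regular with probability at least $1-\eps-o(1)$.

We now follow a shrinking set of collectors. Let $C_{k_0}$ consist of those $v$ who have no meeting up to time $k_0$ and have $g_v(k_0)\ge0.9$. We obtain $C_{k+1}$ from $C_k$ by dropping each $v$ for whom one of the following happens during $(k,k+1]$:
\begin{enumerate}
\item she meets a member of $U_k$;
\item the collectors outside $U_k$ whom she meets had more than $ne^{-1.1k}$ holes in total at time $k$;
\item fewer than $(1-k^{-2})e^{-1}h_v(k)$ of her holes at time $k$ escape her own draws.
\end{enumerate}
Each swap of $v$ fills a hole of a partner. So a collector who is not dropped satisfies $g_v(k+1)\ge(1-k^{-2})g_v(k)-e^{1-k/10}$. For large $k_0$, it follows that $g_v(k)\ge\frac12$ for all $v\in C_k$.

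Condition on the history up to a regular time $k<K$. The three events above have probabilities at most $\frac5k+\lambda$, $\lambda me^{-k/10}$ and $O(k^4e^k/n)=O(k^{-3})$, by a union bound, Markov's inequality and Chebyshev's inequality respectively. Their sum is at most $6/k$. The fates of two collectors are independent given the meetings between those two, and with probability at least $1-\lambda$ there are none. Their covariance is thus at most $\lambda$, and the number of collectors dropped has variance $O(|C_k|)$. Consequently
\[|C_{k+1}|\ge\left(1-\tfrac7k\right)|C_k|\]
except with probability $O(k^2/|C_k|)$.

The same variance argument shows that $|C_{k_0}|=\Omega(m)$ w.h.p. As long as the displayed inequality has held, $|C_k|=\Omega(mk^{-7})$, so the failure probabilities sum to $O(K^{10}/m)=o(1)$. Thus $|C_K|\ge m/\ln^8n$ with probability at least $1-\eps-o(1)$. Every member of $C_K$ is unfinished, and $\eps$ was arbitrary.
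\end{proof}

The expected number of collectors with fewer than $n(K-1)$ draws by time $K$ is at most $mK/n$. So, w.h.p., almost all of these unfinished collectors make at least $(1-o(1))n\ln n$ draws.

\section{Finishing Times for the Whole Group}
We turn to the main result. Throughout this section $m\ge3$ is fixed and the collectors follow the uniform greedy rule.

\begin{theorem}\label{thm:main}
For fixed $m\ge3$ and $\rho>0$, under the uniform greedy rule,
\[T_i=\frac{\ln n+(i-1)\ln\ln n}{i}+O_P(1)\qquad\text{for every }1\le i\le m.\]
\end{theorem}

We will show that, within a bounded time, the collectors fall into an order which never changes again. We find them one at a time, starting with the neediest. Three definitions are needed.

\begin{itemize}
\item For $S\subset M$ and $v\notin S$, let $Y_{S,v}(t)$ be the set of holes of $v$ at time $t$ of which no member of $S$ holds a duplicate. We say that $v$ is \emph{$\delta$-separated over $S$} at time $t$ if $h_w(t)\le\delta|Y_{S,v}(t)|$ for every $w\notin S\cup\{v\}$.
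\item We say that \emph{$S$ serves} during an interval if, whenever some $u\in S$ meets some $w\notin S$ in that interval, $u$ serves $w$.
\item We say that $v$ \emph{trails $w$ after time $s$} if $h_w\le e^{-t/4}a_{w\to v}$ holds just before each meeting of $v$ and $w$ at a time $t>s$.
\end{itemize}

Since $a_{v\to w}\le h_w$, the last inequality implies that $v$ serves $w$. It also implies that any given coupon passes from $w$ to $v$ at that meeting with probability at most $e^{-t/4}$.

The first separation follows from the previous section.

\begin{lemma}\label{lem:first}
For all $\delta,\eps\in(0,1)$ there is a constant $t$ such that, with probability at least $1-\eps-o(1)$, some collector is $\delta$-separated over $\emptyset$ at time $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:doomed}, there is a $\kappa>0$ such that for every large constant $t$, with probability at least $1-\frac\eps2-o(1)$, some $v$ has $h_v(t)\ge\frac\kappa2ne^{-t}$. Choose $t$ so large that $2q(0.9t)^2<\delta\frac\kappa2e^{-t}$, and that with probability at least $1-\frac\eps2$ every pair meets in $(0.9t,t]$.

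By Lemma \ref{lem:supply} and counting, a collector who is served in this interval is left with at most $2nq(0.9t)^2<\delta h_v(t)$ holes. So $v$ is not served in it, and therefore she serves everybody else.
\end{proof}

For the later collectors we have no quantity as convenient as $G_v$, and we use the uniform choice of coupons instead. In the next two lemmas we condition on a typical history up to a constant time $s$. The set $S$ and the collector $v$ may depend on this history, and the $o(1)$ terms are uniform over it.

\begin{lemma}\label{lem:sep}
Let $2\le i<m$ and $\delta>0$. There are constants $\ell,p>0$, independent of $s$, such that the following holds for every $S$ of size $i-1$. With probability at least $p-o(1)$, either $S$ fails to serve during $(s,s+\ell]$, or some collector is $\delta$-separated over $S$ at time $s+\ell$.
\end{lemma}
\begin{proof}
We prescribe a schedule of constant probability, and analyze it assuming that $S$ serves. Let $U=M\setminus S$. Call a coupon \emph{scarce} if, at time $s$, the number of its duplicates held in $S$ is smaller than the number of members of $U$ who lack it. Let $\sigma$ be the number of scarce coupons. Undrawn coupons are scarce, so $\sigma=\Omega(n)$.

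During $(s,s+1]$, let each member of $S$ meet each member of $U$ once, with no other meetings. Suppose that $w\in U$ still lacks $\alpha$ at time $s+1$. Then all duplicates of $\alpha$ held in $S$ at time $s$ have gone to other members of $U$, so $\alpha$ is scarce. Hence $h_w(s+1)\le\sigma$.

Conversely, suppose that $\alpha$ is scarce and that nobody draws it during $(s,s+1]$. Then some $w\in U$ still lacks it at time $s+1$. Each member of $S$ had no duplicate of $\alpha$ when she served $w$, and has gained none since, so $\alpha\in Y_{S,w}(s+1)$. Choose $v\in U$ to maximize $y:=|Y_{S,v}(s+1)|$, and let $W=U\setminus\{v\}$. By counting, w.h.p.
\[h_w(s+1)\le\sigma\le Cy\quad\text{for all }w\in W,\qquad\text{where }C=2me^m.\]

Let $L$ be a large constant, and put $\ell=L+3$ and $q=q(L)$. The schedule continues with a \emph{quiet period} of length $L$ without meetings. In the next unit of time, each member of $W$ meets each member of $S$ once. In the final unit, each member of $W$ meets $v$ once. There are no other meetings. The whole schedule has a constant probability, which we call $2p$.

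By counting, the following hold w.h.p.\ when $L$ is large.
\begin{enumerate}
\item For each $w\in W$, at most $b:=2Cyq^i$ of her holes at time $s+1$ are drawn fewer than $m$ times in the quiet period by every member of $S\cup\{w\}$. With $S\cup\{v,w\}$ in place of $S\cup\{w\}$, the number is at most $bq$.
\item At least $\frac12ye^{-L-2}$ coupons of $Y_{S,v}(s+1)$ are not drawn by $v$ in $(s+1,s+\ell]$, and are drawn at least $m$ times in the quiet period by every member of $W$.
\item The set $Y'$ of coupons of $Y_{S,v}(s+1)$ which no member of $S\cup\{v\}$ draws in $(s+1,s+\ell]$ has size at least $\frac12ye^{-i(L+2)}$.
\end{enumerate}

By the first property and Lemma \ref{lem:supply}, each $w\in W$ enters the final unit with at most $b$ holes. So $v$ makes at most $mb$ swaps after time $s+1$. Because $i\ge2$, we have $q^ie^L\to0$ as $L\to\infty$. For large $L$, the second property therefore gives
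\[a_{w\to v}\ge\tfrac12ye^{-L-2}-mb\ge4mb\]
at each meeting in the final unit. Thus $v$ serves every $w\in W$, which leaves $h_w(s+\ell)\le bq$.

Now condition on all draws, on the schedule, and on the swaps before the final unit. At each meeting in that unit, a given coupon of $Y'$ passes to $v$ with probability at most $\frac1{4m}$. By Markov's inequality, with probability at least $\frac12$ she receives at most half of $Y'$. The rest of $Y'$ lies in $Y_{S,v}(s+\ell)$, and then
\[\frac{h_w(s+\ell)}{|Y_{S,v}(s+\ell)|}\le8Cq^{i+1}e^{i(L+2)}.\]
This is at most $\delta$ when $L$ is large.
\end{proof}

Next we show that a strong enough separation is permanent. The holes of $v$ then decay no faster than $e^{-it}$, while those of the collectors ahead of her decay almost as fast as $e^{-(i+1)t}$.

\begin{lemma}\label{lem:persist}
Let $1\le i<m$ and $\eps>0$. There are a constant $\delta\in(0,1)$, independent of $s$, and a constant $s'\ge s$, such that the following holds. Suppose that $|S|=i-1$ and that $v$ is $\delta$-separated over $S$ at time $s$. Then, with probability at least $1-\eps-o(1)$, either $S$ fails to serve during $(s,\infty)$, or $v$ trails every collector outside $S\cup\{v\}$ after time $s'$.
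\end{lemma}
\begin{proof}
Let $B=S\cup\{v\}$, $W=M\setminus B$, $Y=Y_{S,v}(s)$ and $y=|Y|$. The history is typical, so $y=\Omega(n)$. For an integer $k\ge0$, let $Y_k$ be the set of coupons in $Y$ which no member of $B$ draws in $(s,s+k]$, and which $v$ still lacks at time $s+k$. Put $\gamma=\frac1{4m}$ and $K=\lceil\ln n/(i+\frac14)\rceil$.

For $w\in W$, call a coupon \emph{$(w,k)$-rare} if every member of $B\cup\{w\}$ draws it fewer than $m$ times in $(s,s+(1-\gamma)k]$. This has probability
\[q((1-\gamma)k)^{i+1}\le(1+k)^{m^2}e^{-(i+3/4)k}.\]
Choose $k_0$ large in terms of $m$, $\rho$ and $\eps$. With probability at least $1-\eps-o(1)$, the following all hold.
\begin{enumerate}
\item[(a)] For every $k\ge k_0$, every pair meets in $(s+(1-\gamma)k,s+k]$.
\item[(b)] For every $k\ge k_0$ and $w\in W$, at most $ye^{-(i+1/2)k}$ coupons of $Y$ are $(w,k)$-rare, and at most $\delta ye^{-(i+1/2)k}$ of the holes of $w$ at time $s$ are $(w,k)$-rare.
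\item[(c)] For every $k<K$ with $|Y_k|\ge\frac12ye^{-ik}$, at least $(1-K^{-2})e^{-i}|Y_k|$ coupons of $Y_k$ are drawn by no member of $B$ in $(s+k,s+k+1]$.
\end{enumerate}
Indeed, (a) follows from a union bound, and (b) from Markov's inequality and a union bound. Property (c) holds w.h.p.\ by Chebyshev's inequality, since $ye^{-iK}=n^{\Omega(1)}$.

Assume (a)--(c), and assume that $S$ serves after time $s$. Put $C=e^{2mk_0}$ and $\delta=1/(12mCe^m)$. We prove by induction that
\begin{equation}\label{eq:Y}
|Y_k|\ge\tfrac12ye^{-ik}\qquad(0\le k\le K).
\end{equation}
This is clear for $k=0$. Suppose that it holds up to some $k\le K$.

Consider a meeting of $v$ and $w\in W$ in $(s+j,s+j+1]$, where $k_0\le j<k$. By (b), and since $k_0$ is large, at least $\frac14ye^{-i(j+1)}$ coupons of $Y_{j+1}$ are not $(w,j)$-rare. No member of $B$ has drawn these since time $s$, so $w$ drew each of them at least $m$ times before the meeting. They lie in $A_{w\to v}$, and $v$ still lacks them afterwards. Hence $w$ does not serve $v$. It follows that $v$ serves $w$, and that
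\begin{equation}\label{eq:a}
a_{w\to v}\ge\tfrac14ye^{-i(j+1)}.
\end{equation}

Now let $2k_0\le j\le k$. By (a), each $w\in W$ is served by every member of $B$ during $(s+(1-\gamma)j,s+j]$. By Lemma \ref{lem:supply}, all her remaining holes are $(w,j)$-rare. So (b) gives
\begin{equation}\label{eq:h}
h_w(s+j)\le C\delta ye^{-(i+1/2)j}.
\end{equation}
By the choice of $C$, this also holds for $j<2k_0$, as $h_w(s+j)\le h_w(s)\le\delta y$.

Suppose that $k<K$. As long as $B$ does not draw a coupon of $Y$, no member of $S$ holds a duplicate of it, so $v$ can receive it only from $W$. Each swap with $W$ fills a hole in $W$. By (c) and \eqref{eq:h}, for all $j\le k$,
\[e^{i(j+1)}|Y_{j+1}|\ge(1-K^{-2})\,e^{ij}|Y_j|-mCe^m\delta ye^{-j/2}.\]
Since $\sum_{j\ge0}e^{-j/2}<3$, we get $e^{i(k+1)}|Y_{k+1}|\ge y(1-\frac1K-\frac14)\ge\frac y2$. This proves \eqref{eq:Y}.

Finally, \eqref{eq:h} gives $h_w(s+K)<1$, so all of $W$ has finished by time $s+K$. After that, the trailing inequality is trivial. At a meeting of $v$ and $w$ at a time $t\in(s+j,s+j+1]$ with $k_0\le j<K$, \eqref{eq:a} and \eqref{eq:h} give
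\[h_w/a_{w\to v}\le4Ce^m\delta e^{-j/2}\le e^{-(t-s-1)/2}.\]
This is at most $e^{-t/4}$ for $t\ge2s+2$, so we may take $s'=2s+k_0+2$.
\end{proof}

The last three lemmas combine to order the whole group.

\begin{lemma}\label{lem:order}
For every $\eps>0$ there is a constant $s$ such that, with probability at least $1-\eps-o(1)$, the collectors have an ordering $v_1,\dots,v_m$ in which $v_i$ trails $v_j$ after time $s$ for all $i<j$.
\end{lemma}
\begin{proof}
Let $\eps'=\eps/(2m)$. For $i=1,\dots,m-1$ we find a constant $s_i$ and distinct collectors $v_1,\dots,v_i$, determined by the history up to $s_i$, with this property: with probability at least $1-2i\eps'-o(1)$, each $v_j$ with $j\le i$ trails all collectors outside $\{v_1,\dots,v_j\}$ after time $s_i$.

Let $S=\{v_1,\dots,v_{i-1}\}$, and take $\delta$ from Lemma \ref{lem:persist}, applied with $\eps'$. For $i=1$, we apply Lemma \ref{lem:first} and then Lemma \ref{lem:persist}.

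For $i\ge2$, take $\ell$ and $p$ from Lemma \ref{lem:sep}, choose $J$ with $(1-p)^J\le\eps'$, and apply that lemma to the $J$ consecutive intervals of length $\ell$ following $s_{i-1}$. Except with probability $\eps'+o(1)$, either $S$ fails to serve after $s_{i-1}$, or some collector is $\delta$-separated over $S$ at the end of one of these intervals. The first alternative is excluded on the event given by the induction hypothesis. At the first endpoint where there is a separated collector, we call her $v_i$ and apply Lemma \ref{lem:persist} conditionally on the history. If there is none, we choose $v_i$ arbitrarily. This adds $\eps'+o(1)$ to the failure probability. We let $s_i$ be the largest of the $J$ possible values of $s'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t_i=\frac1i(\ln n+(i-1)\ln\ln n)$, so that $nt_i^{i-1}e^{-it_i}=\Theta(1)$. Fix a deterministic ordering $v_1,\dots,v_m$, and let $\mathcal O$ be the event that it has the property in Lemma \ref{lem:order}. That lemma remains true when $s$ is increased. There are only $m!$ orderings, and $t_i-t_{i+1}\to\infty$. So it suffices to show that the event
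\[\text{$\mathcal O$ holds, and $v_i$ finishes outside $[t_i-x,\ t_i+2x]$}\]
has arbitrarily small probability when first $s$ and then $x$ are chosen large. Let $B=\{v_1,\dots,v_i\}$.

\emph{Lower bound.} Let $t=t_i-x$. Consider the coupons which nobody draws up to time $s$, which $v_i$ does not draw up to time $t$, and which each of $v_1,\dots,v_{i-1}$ draws exactly once in $(s,t]$. Their number is binomial with mean
\[ne^{-ms}(t-s)^{i-1}e^{-i(t-s)}\ge c\,e^{ix}\]
for large $n$, where $c>0$ depends on $s$ but not on $x$. So, for large $x$, such a coupon exists with probability close to $1$. Let $\alpha$ be the first one.

Unless $\alpha$ is passed into $B$ from outside, no member of $B$ holds a duplicate of it up to time $t$, and so $v_i$ is unfinished at time $t$. Condition on all draws and on the schedule. This fixes $\alpha$, and the choices at meetings remain uniform. At a meeting at time $r>s$ at which the trailing inequality holds, $\alpha$ is passed into $B$ with probability at most $e^{-r/4}$. We sum over the meetings and average over the schedule. The probability that $\mathcal O$ holds and $\alpha$ is passed into $B$ is then at most
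\[\binom m2\lambda\int_s^\infty e^{-r/4}\,dr=2m\rho\,e^{-s/4},\]
which is small for large $s$.

\emph{Upper bound.} Now let $t=t_i+x$. For large $x$, with probability close to $1$ every pair meets in $(t,t+x]$. Suppose that this happens, that $\mathcal O$ holds, and that $v_i$ lacks some coupon $\alpha$ at time $t+x$. Each of $v_1,\dots,v_{i-1}$ served her after time $t$, and had no duplicate of $\alpha$ at that moment. So every copy of $\alpha$ drawn by $B$ up to time $t$ has ended up in an album other than that of $v_i$. In particular, there are at most $m-1$ such copies.

Let $k$ be the largest integer in $[0,t]$ such that some collector outside $B$ has not drawn $\alpha$ by time $k$. If $i=m$, let $k=0$. A copy drawn by $B$ in $(k+1,t]$ is of no use outside $B$, so it ends up in the album of one of $v_1,\dots,v_{i-1}$. There are thus at most $i-1$ such copies. Summing over $k$, the probability that the draws of $\alpha$ satisfy all these conditions is at most
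\[\sum_{k\ge0}me^{-k}\cdot(1+ik)^me^{-ik}\cdot(1+it)^{i-1}e^{-i(t-k-1)}=O\left(t^{i-1}e^{-it}\right)=O\left(\frac{e^{-ix}}n\right).\]
A union bound over the $n$ coupons completes the proof.
\end{proof}

Let $H_m=1+\frac12+\dots+\frac1m$. Summing Theorem \ref{thm:main} over $i$, the group makes
\[n\bigl(H_m\ln n+(m-H_m)\ln\ln n+O_P(1)\bigr)\]
draws in total. To first order, this is $H_m$ times the cost of pooling. The loss is not due to a shortage of meetings. With the gift rule of \cite{AD21} and the same schedule, everyone finishes by time $t_m+O_P(1)$: once $m$ copies of every coupon exist, one further meeting of each pair fills all holes. Under uniform greedy fair swaps, only the luckiest collector does that well.

\section{What Happens If the Swaps Are Planned?}
Let $\tau$ be the first time at which every coupon has been drawn $m$ times in total. No method of exchange can fill all albums with fewer draws. We show that fair swaps essentially meet this bound, provided that they are postponed and then planned with knowledge of all holdings. The few extra draws are needed only for parity, since every fair swap fills two holes.

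\begin{theorem}\label{thm:plan}
Let $3\le m\le n^{1/20}$, and suppose that the collectors draw without swapping. W.h.p., at most $\sqrt n$ draws in total after time $\tau$, there is a set of fair swaps which fills every album. These swaps can be made in any order, so one meeting of each pair suffices.
\end{theorem}
\begin{proof}
For $t\ge1$, the Chernoff bound gives $\Prob{\Poi(mt)<m}\le(te^{1-t})^m$. This is $o(1/n)$ at $t=0.4\ln n$. Also, $\Prob{\Poi(m)<m}$ is bounded away from $0$. Hence $1\le\tau\le0.4\ln n$ w.h.p. Condition on $\tau=t$ in this range, and on the identity of the last coupon to reach $m$ copies. The holdings of the other $n-1$ coupons are then independent. Each is a vector of $m$ independent $\Poi(t)$ variables, conditioned to have sum at least $m$. This condition has probability at least $\frac12$, because $\Prob{\Poi(j)\ge j}\ge\frac12$ for every integer $j\ge0$. Put $N=ne^{-t}\ge n^{0.6}$.

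We first assign a duplicate to every hole, ignoring fairness. Give each of the $n-1$ coupons an independent, uniformly random ordered triple $(v,u,w)$ of distinct collectors. Call the coupon a \emph{$(v,u,w)$-switch} if $v$ lacks it, both $u$ and $w$ hold a duplicate, and at least $m+1$ copies exist. For a switch, we assign a duplicate of $u$ to the hole of $v$, and keep a duplicate of $w$ in reserve. For any coupon, the number of duplicates minus the number of holes equals the number of copies minus $m$. So we can assign all remaining holes to distinct remaining duplicates, and we do so uniformly at random.

Let $F_{uv}$ be the number of coupons assigned from $u$ to $v$. The construction is symmetric in the collectors. Apart from the contribution of the last coupon, each $F_{uv}$ is therefore binomial, with a common mean $\mu\le2N$. Given its triple, a coupon is a switch with probability at least
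\[e^{-t}\cdot\Prob{\Poi(t)\ge2}^2\cdot\Prob{\Poi((m-3)t)\ge m-3}\ge e^{-t}/30.\]
By Chernoff bounds, w.h.p.\ $|F_{uv}-\mu|\le\Delta:=\sqrt N\ln n$ for all $u\ne v$, and every triple has at least $N/(40m^3)$ switches.

If the total number of holes is odd, we keep drawing until a draw fills a hole, and delete that hole from the assignment. The switches account for $\Omega(N)$ holes, so each draw succeeds with probability $\Omega(N/(mn))=\Omega(n^{-0.45})$. W.h.p.\ this takes at most $\sqrt n$ draws. It changes one entry of $F$ by one, and destroys at most one switch.

It remains to make $F$ symmetric while keeping its column sums $h_v=\sum_uF_{uv}$. Number the collectors $1,\dots,m$. Put $f=\lfloor\mu\rfloor$, $d_v=h_v-(m-1)f$, and $d=d_1-\sum_{v\ge4}d_v$. Then $|d_v|=O(m\Delta)$, and $\sum_vd_v$ is even. Define a symmetric integer matrix $F'$ with zero diagonal by
\[F'_{12}=f+\frac{d+d_2-d_3}2,\qquad F'_{13}=f+\frac{d-d_2+d_3}2,\qquad F'_{23}=f+\frac{-d+d_2+d_3}2,\]
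by $F'_{1v}=f+d_v$ for $v\ge4$, and by $F'_{uv}=f$ for all other pairs. It has the same column sums as $F$, and $\sum_u|F'_{uv}-F_{uv}|=O(m^2\Delta)$ for each $v$.

While $F\ne F'$, there are $v,u,w$ with $F_{uv}>F'_{uv}$ and $F_{wv}<F'_{wv}$. We take an unused $(v,u,w)$-switch and reassign its hole to the reserved duplicate of $w$. This moves both entries one step towards $F'$. We never run out of switches, since $m^2\Delta=o(N/m^3)$ for $m\le n^{1/20}$.

At the end, each pair has equally many coupons to send in the two directions, and we match these into fair swaps. Each hole and each duplicate is used at most once, so the swaps are valid in any order.
\end{proof}

If $m/\ln n\to\infty$, the first bound in the proof shows that $\tau=1+o(1)$ w.h.p. So, for $\ln n\ll m\le n^{1/20}$, planned fair swaps fill every album at a cost of $(1+o(1))n$ draws per head.

\section{Conclusions and Open Problems}
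Every fair swap helps both parties at the moment it is made. Yet a fixed group of three or more collectors who take every such swap leaves one member no better off, to first order, than if she had collected alone. Under the uniform rule, the whole group reproduces the Newman--Shepp costs for groups of sizes $1,2,\dots,m$. Planning removes the loss, to first order.

Several cases are not covered. Our lower bounds for the last collector leave out groups whose size tends to infinity but stays below $\ln^{11}n$, although we expect the same behavior there. Theorem \ref{thm:main} relies on the uniform choice of coupons, and we do not know whether a rule such as ``rarest first'' changes $T_2,\dots,T_m$. The constants hidden in the $O_P(1)$ terms are also far too large to give predictions for real albums.

Our analysis of greedy rules needs $\rho$ to be constant, because it takes the initial imbalance from the order of the meetings. If swaps are made the instant they become possible, only the fluctuations of the draws remain. A heuristic calculation suggests that $T_i$ is then about $\frac12(\frac1i+\frac1m)\ln n$ for $m\ge3$, but we have no proof. Finally, it would be interesting to find a simple rule for declining swaps, depending only on the two albums at a meeting, which matches the cost of the central plan.

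\end{document}
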